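# A SHORT CONVERGENCE PROOF FOR THE EXTRAGRADIENT METHOD FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Quoc and Muu on the extragradient algorithm. It applies to solvable pseudomonotone equilibrium problems in $\mathbb R^n$ whose bifunction satisfies a Lipschitz-type condition, is upper semicontinuous in the first variable, and is convex and subdifferentiable in the second. Their joint lower semicontinuity assumption is not needed. We recover their rate assertion in the sense in which they prove it, namely that the error ratios are at most one. We show that it is false in the usual sense of "Q-linear". We also prove, without a case distinction, that their line-search algorithm converges when the Lipschitz-type condition is replaced by joint continuity and boundedness of the chosen subgradients. Neither of these two assumptions can simply be omitted.

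**Key words:** equilibrium problem, pseudomonotone bifunction, extragradient method, line search.

## 1 Introduction and the Problem Statement

Given a nonempty closed convex set $K\subseteq\mathbb R^n$ and a bifunction $f$ on $K\times K$ that vanishes on the diagonal, the equilibrium problem [2] asks for

$$x^*\in K\quad\text{with}\quad f(x^*,u)\ge 0\quad\text{for every }u\in K. \tag{EP}$$

We write $K^*$ for its solution set.

Korpelevich's extragradient method [9] was carried over to (EP) by Flåm and Antipin [4] and by Quoc and Muu [12]; see also [13]. The main theorem of [12], Theorem 3.1, gives convergence for pseudomonotone $f$ under Mastroeni's Lipschitz-type condition [10]. Its proof uses normal cones, the Moreau–Rockafellar theorem, a summation argument and the equivalence of (EP) with an auxiliary problem.

The shortest later proof that we have examined is that of Fan, Tan and Li [3, Theorem 1], who build on [5] and treat variable steps on manifolds. They derive an estimate that holds at every point of $K$, their (10), and pass to the limit in it. We take this plan from them. Their derivation starts from the subdifferential characterization of a proximal point and goes through seven intermediate inequalities.

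Here the same estimate comes from adding two instances of the quadratic growth inequality, which itself has a one-line proof. The argument needs no subdifferential optimality condition, sum rule, auxiliary problem or series. Quadratic growth is classical. It is applied to a single regularized step in [11, Theorem 1], and related proximal arguments in Hadamard spaces appear in [7, 14], with which we have not made a line-by-line comparison. Our simplification of the main theorem thus consists in removing steps and tools, and we claim none of its ingredients as new.

The second theorem of [12] concerns a line search in the tradition of [6, 8]. The usual analysis treats vanishing and nonvanishing step sizes separately; see [12, Theorem 4.1] or [1, Theorem 4.6]. We avoid this division by showing that there is always a last rejected trial point, and that its distance from the current iterate tends to zero whatever the step sizes do.

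Our statements differ from those printed in [12] in three necessary respects.

- We state the assumption $K^*\ne\emptyset$, which is tacit there.
- The proof in [12] concludes "Q-linear" convergence from the bound $\|x^{k+1}-\bar x\|/\|x^k-\bar x\|\le1$. We prove this bound, with strict inequality. A bound by a constant smaller than one is false in general.
- For the line-search algorithm we assume joint upper semicontinuity of $f$ and boundedness of the chosen subgradients. The proof in [12] uses both, but its statement omits them, and it fails if either is dropped.

Section 2 contains the growth inequality. Section 3 proves the main theorem, Section 4 treats the line search, and Section 5 gives the counterexamples.

## 2 Definitions and the Regularized Subproblem

**Definition 2.1.** The bifunction $f$ is *pseudomonotone* if, for $x,y\in K$, the inequality $f(x,y)\ge0$ implies $f(y,x)\le0$.

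For such a bifunction,

$$f(y,x^*)\le0\qquad(y\in K,\ x^*\in K^*). \tag{2.1}$$

We fix $\rho>0$ and keep the standing assumption of [12].

**Hypothesis (C).** *For every $x\in K$, the function $f(x,\cdot)$ is convex and has a subgradient at every $y\in K$, that is, a vector $g$ with $f(x,u)\ge f(x,y)+\langle g,u-y\rangle$ for all $u\in K$.*

Taking $u=x$ rules out the value $+\infty$, which [12] formally allows. Moreover, each $f(v,\cdot)$ is a supremum of affine functions on $K$. Hence, for $v,x\in K$, the function

$$F(u)=2\rho f(v,u)+\|u-x\|^2$$

is lower semicontinuous, coercive and strictly convex, and it has exactly one minimizer on $K$.

**Lemma 2.1.** *Under (C), the minimizer $p$ of $F$ on $K$ satisfies*

$$\|u-p\|^2\le F(u)-F(p)\qquad(u\in K).$$

**Proof.** For $0<t<1$,

$$F(p)\le F\big((1-t)p+tu\big)\le(1-t)F(p)+tF(u)-t(1-t)\|u-p\|^2 .$$

Subtract $F(p)$, divide by $t$ and let $t\to0$. $\square$

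## 3 The Extragradient Algorithm

**ALGORITHM 1.** Start from any $x^0\in K$. Iteration $k$ has two steps.

**Step 1.** Compute

$$y^k=\operatorname*{argmin}_{u\in K}\big\{2\rho f(x^k,u)+\|u-x^k\|^2\big\}, \tag{3.1}$$

and stop if $y^k=x^k$.

**Step 2.** Compute

$$x^{k+1}=\operatorname*{argmin}_{u\in K}\big\{2\rho f(y^k,u)+\|u-x^k\|^2\big\}. \tag{3.2}$$

The Lipschitz-type condition, with constants $c_1,c_2>0$, reads

$$f(x,z)-f(x,y)-f(y,z)\le c_1\|y-x\|^2+c_2\|z-y\|^2\qquad(x,y,z\in K). \tag{3.3}$$

**Theorem 3.1.** *Let $f$ be pseudomonotone and satisfy (C) and (3.3), and let $f(\cdot,u)$ be upper semicontinuous on $K$ for every $u\in K$.*

*(i) If Algorithm 1 stops at $x^k$, then $x^k\in K^*$.*

*(ii) For every $x^*\in K^*$, each completed iteration satisfies*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-r_k, \tag{3.4}$$

*where $r_k=(1-2\rho c_1)\|y^k-x^k\|^2+(1-2\rho c_2)\|x^{k+1}-y^k\|^2$.*

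*(iii) Suppose that $K^*\ne\emptyset$, that $\rho<\min\{\frac1{2c_1},\frac1{2c_2}\}$, and that the algorithm never stops. Then $x^k$ converges to some $\bar x\in K^*$, and $\|x^{k+1}-\bar x\|<\|x^k-\bar x\|$ for all $k$.*

**Proof.** (i) If $y^k=x^k$, Lemma 2.1 reads $\|u-x^k\|^2\le2\rho f(x^k,u)+\|u-x^k\|^2$ for all $u\in K$. So $x^k\in K^*$.

(ii) Write $x,y,z$ for $x^k,y^k,x^{k+1}$, and let $u\in K$. Lemma 2.1, applied to (3.1) at $z$ and to (3.2) at $u$, gives

$$
\begin{aligned}
\|z-y\|^2&\le2\rho\,[f(x,z)-f(x,y)]+\|z-x\|^2-\|y-x\|^2,\\
\|u-z\|^2&\le2\rho\,[f(y,u)-f(y,z)]+\|u-x\|^2-\|z-x\|^2.
\end{aligned}
$$

Add these and use (3.3):

$$\|x^{k+1}-u\|^2+r_k\le\|x^k-u\|^2+2\rho f(y^k,u). \tag{3.5}$$

For $u=x^*$, this and (2.1) give (3.4).

(iii) Both coefficients in $r_k$ are positive and $y^k\neq x^k$, so $r_k>0$. By (3.4), $\|x^k-x^*\|^2$ decreases to a limit. Thus $\{x^k\}$ is bounded and $r_k\to0$. Along some subsequence, therefore, $x^k$, $y^k$ and $x^{k+1}$ tend to the same point $\bar x\in K$.

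Taking upper limits in (3.5) along this subsequence gives $0\le2\rho f(\bar x,u)$ for every $u\in K$, so $\bar x\in K^*$. Now (3.4) applies with $x^*=\bar x$. The sequence $\|x^k-\bar x\|$ is strictly decreasing and has a subsequence tending to zero, so it tends to zero. $\square$

**Remark 3.1.** A true linear rate follows from a stronger assumption, by the argument of [3, Theorem 2]. In the setting of (iii), suppose that $f(y,\bar x)\le-\tau\|y-\bar x\|^2$ on $K$ for some $\tau>0$. Since $\|x^k-\bar x\|^2\le2\|x^k-y^k\|^2+2\|y^k-\bar x\|^2$, inequality (3.5) yields

$$\|x^{k+1}-\bar x\|^2\le\big(1-\tfrac12\min\{1-2\rho c_1,\,2\rho\tau\}\big)\|x^k-\bar x\|^2 .$$

## 4 The Line-Search Algorithm

We now drop (3.3). Fix $\alpha,\theta\in(0,1)$ and numbers $\gamma_k\in(0,2)$ with $\liminf\gamma_k(2-\gamma_k)>0$. Let $P_k:\mathbb R^n\to K$ be maps with $\|P_k(w)-u\|\le\|w-u\|$ for all $w\in\mathbb R^n$ and $u\in K$. The Euclidean projection is one such map.

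**ALGORITHM 2.** Start from any $x^0\in K$. Iteration $k$ has three steps.

**Step 1.** Compute $y^k$ by (3.1), put $d_k=\|y^k-x^k\|$, and stop if $d_k=0$.

**Step 2.** With $z^{k,m}=x^k+\theta^m(y^k-x^k)$, take the least integer $m\ge0$ for which

$$\rho f(z^{k,m},y^k)\le-\tfrac\alpha2d_k^2. \tag{4.1}$$

Put $\theta_k=\theta^m$ and $z^k=z^{k,m}$. Choose a subgradient $g^k$ of $f(z^k,\cdot)$ at $z^k$.

**Step 3.** Put

$$\sigma_k=\frac{-\theta_kf(z^k,y^k)}{(1-\theta_k)\|g^k\|^2},\qquad x^{k+1}=P_k(x^k-\gamma_k\sigma_kg^k).$$

The version in [12] also stops when $g^k=0$. We shall see that this never happens.

**Theorem 4.1.** *Let $f$ be pseudomonotone and continuous on $K\times K$, let (C) hold, and let $K^*\neq\emptyset$.*

*(i) Algorithm 2 is well defined. If it stops at $x^k$, then $x^k\in K^*$.*

*(ii) If it never stops, then $\liminf_{k\to\infty}\sigma_k\|g^k\|\sqrt{k+1}=0$.*

*(iii) If it never stops and $\{g^k\}$ is bounded, then $x^k$ converges to a point of $K^*$.*

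**Proof.** (i) By Lemma 2.1,

$$2\rho f(x^k,y^k)+d_k^2+\|u-y^k\|^2\le2\rho f(x^k,u)+\|u-x^k\|^2\qquad(u\in K). \tag{4.2}$$

If $d_k=0$, this says that $x^k\in K^*$. Suppose $d_k>0$. Taking $u=x^k$ gives

$$\rho f(x^k,y^k)\le-d_k^2, \tag{4.3}$$

so by continuity (4.1) holds for large $m$. It fails for $m=0$, because $f(y^k,y^k)=0$. Hence $\theta_k<1$, and there is a last rejected trial point $w^k$. It satisfies

$$\rho f(w^k,y^k)>-\tfrac\alpha2d_k^2,\qquad\|w^k-x^k\|=\theta_kd_k/\theta. \tag{4.4}$$

Finally, $\langle g^k,z^k-y^k\rangle\ge-f(z^k,y^k)>0$, so $g^k\ne0$ and $\sigma_k>0$.

(ii) Let $x^*\in K^*$. By (2.1), $\langle g^k,z^k-x^*\rangle\ge-f(z^k,x^*)\ge0$. Therefore

$$\langle g^k,x^k-x^*\rangle\ge\langle g^k,x^k-z^k\rangle=\frac{\theta_k}{1-\theta_k}\langle g^k,z^k-y^k\rangle\ge\sigma_k\|g^k\|^2,$$

and so

$$\|x^{k+1}-x^*\|^2\le\|x^k-\gamma_k\sigma_kg^k-x^*\|^2\le\|x^k-x^*\|^2-\gamma_k(2-\gamma_k)\sigma_k^2\|g^k\|^2. \tag{4.5}$$

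Thus $\{x^k\}$ is bounded and $\sum_k\sigma_k^2\|g^k\|^2<\infty$. Since the harmonic series diverges, (ii) follows.

(iii) First, $\{y^k\}$ is bounded. Indeed, if $d_k\ge1$, then $v^k=x^k+(y^k-x^k)/d_k$ lies in $K$, and convexity and (4.3) give $d_k\le-\rho f(x^k,v^k)$. The right side is bounded because the pairs $(x^k,v^k)$ lie in a compact subset of $K\times K$.

Next, $\sigma_k\|g^k\|\to0$ and $\{g^k\}$ is bounded, so (4.1) gives

$$\frac{\alpha}{2\rho}(\theta_kd_k)^2\le-\theta_kf(z^k,y^k)\le\sigma_k\|g^k\|^2\to0 .$$

By (4.4), $w^k-x^k\to0$. Choose a subsequence along which $x^k\to\bar x$ and $y^k\to\bar y$. In the limit, (4.4) and (4.3) become

$$-\tfrac\alpha2\|\bar y-\bar x\|^2\le\rho f(\bar x,\bar y)\le-\|\bar y-\bar x\|^2,$$

which forces $\bar y=\bar x$. The limit of (4.2) then says that $\bar x\in K^*$. By (4.5), $\|x^k-\bar x\|$ is nonincreasing, so it tends to zero. $\square$

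**Remark 4.1.** Boundedness of $\{g^k\}$ is automatic if $f$ is continuous on $K\times\Omega$ for an open convex set $\Omega\supseteq K$ and the $g^k$ are subgradients relative to $\Omega$. The bounds on $x^k$ and $y^k$ did not use boundedness of $\{g^k\}$, so the $z^k$ lie in a compact subset of $K$. For a small fixed $\varepsilon>0$ we then have $\varepsilon\|g^k\|\le f(z^k,z^k+\varepsilon g^k/\|g^k\|)$, and the right side is bounded.

## 5 Counterexamples

These examples play no part in the proofs. They justify the departures from [12] listed in Section 1. The bifunction $f(x,y)=y-x$ on $K=\mathbb R$ already shows that $K^*\ne\emptyset$ does not follow from the other assumptions.

**Example 5.1 (no linear rate).** Let $K=\mathbb R$, $f(x,y)=y^4-x^4$ and $x^0=1$. Then $f$ is continuous and monotone, $K^*=\{0\}$, and (3.3) holds for all $c_1,c_2>0$. The programs (3.1) and (3.2) have the same minimizer, determined by

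$$x^k=x^{k+1}+4\rho(x^{k+1})^3.$$

Thus $x^k>0$ for all $k$, the algorithm never stops, and $x^k\to0$. It follows that $x^{k+1}/x^k\to1$. The convergence is neither Q-linear nor R-linear in the usual sense.

In the next two examples $\rho=\gamma_k=1$, $\alpha=\theta=\frac12$, and $P_k$ is the Euclidean projection. We put $h(x,y)=y_1-x_1$ on $\mathbb R^2\times\mathbb R^2$.

**Example 5.2 (unbounded subgradients).** Let $K=[0,1]\times\{0\}$, let $f$ be the restriction of $h$ to $K\times K$, and let $x^0=(1,0)$. The only solution is the origin.

If $x^k=(a_k,0)$ with $0<a_k\le1$, then $y^k=(0,0)$ and $\theta_k=\frac12$. The vector $g^k=(1,k)$ is a subgradient on $K$, and choosing it gives

$$a_{k+1}=a_k\Big(1-\frac1{2(1+k^2)}\Big).$$

Hence $a_k$ has a positive limit, and $x^k$ does not converge to a solution.

**Example 5.3 (no joint upper semicontinuity).** Let $K$ be the closed unit disc. Put $e=(1,0)$, $\beta=-0.99$ and $t_k=2^{-k-2}$. We first prescribe the iterates:

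$$x^0=(0,0.1),\qquad y^k=\frac{x^k-e}{\|x^k-e\|},\qquad x^{k+1}=x^k-t_k(x_1^k-y_1^k)\,e .$$

Since $\sum t_k=\frac12$, induction gives $x_2^k=0.1$, $-\frac12<x_1^k\le0$ and $-1\le y_1^k\le-1/\sqrt{1.01}<\beta$. In particular $d_k>0.49$.

The points $y^k$ move strictly monotonically along a short arc of the unit circle. We can therefore choose $\varepsilon_k>0$ so small that the functions

$$b_k(y)=\max\{0,\,1-(1-\langle y,y^k\rangle)/\varepsilon_k\}\qquad(y\in K)$$

are positive on pairwise disjoint subsets of $\{y_1<\beta\}$. They are convex, with $0\le b_k\le1$ and $b_k(y^k)=1$.

Choose continuous functions $\chi_k:K\to[0,1]$ that vanish at $x^k$ and at $z^{k,k+2}$, and equal $1$ at $z^{k,0},\dots,z^{k,k+1}$. Define

$$f(x,y)=h(x,y)+\max\{0,x_1-\beta\}\sum_{k\ge0}\chi_k(x)b_k(y).$$

The added terms are nonnegative, continuous and convex in $y$, and at each $y$ at most one $b_k$ is nonzero. So $f$ is jointly lower semicontinuous, is continuous in $x$, and satisfies (C).

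Moreover, $f$ differs from $h$ only where $y_1<\beta<x_1$, and there $h\le f\le y_1-\beta<0$. Thus $f$ and $h$ have the same sign everywhere. Consequently $f$ vanishes on the diagonal, is pseudomonotone, and has $K^*=\{-e\}$. All the printed hypotheses of [12, Theorem 4.1] hold.

Algorithm 2 generates the prescribed points, as we check step by step.

1. We have $f(x^k,\cdot)\ge h(x^k,\cdot)$, with equality at $y^k$. The point $y^k$ is the projection of $x^k-e$ onto $K$, so it solves (3.1) for $h$. It therefore solves (3.1) for $f$.
2. For $m\le k+1$ we have $f(z^{k,m},y^k)\ge y_1^k-\beta\ge-0.01>-\frac14d_k^2$, so (4.1) fails. For $m=k+2$, inequality (4.3), which rests only on Lemma 2.1, gives $f(z^{k,m},y^k)=(1-t_k)f(x^k,y^k)\le-\frac34d_k^2$. So $\theta_k=t_k$.
3. Since $f(z^k,\cdot)\ge h(z^k,\cdot)$ with equality at $z^k$, we may take $g^k=e$. Then $\sigma_k=t_k(x_1^k-y_1^k)$, which yields the prescribed $x^{k+1}$.

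The subgradients are bounded, but $x_2^k=0.1$ for all $k$. The iterates do not converge to the solution $-e$.
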